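# A comparison between dynamical Brownian percolation and Dyson's Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sums of the largest eigenvalues of $\mathrm{GUE}(N)$ are distributed as multi-path last-passage times in Brownian percolation. We let the Gaussian variables on both sides evolve as Brownian motions. For $N\ge2$ the two resulting processes have different laws, but for every $N$ they satisfy an inequality of Slepian type. At any finite set of times, the passage times are at least as likely as the eigenvalue sums to be all below, or all above, prescribed levels. This compares every subsequential critical scaling limit of the point-to-point passage time with the Airy$_2$ process. A similar inequality holds for increasing subsequences of Poisson points under birth-and-death dynamics. The same method shows that, for independent exponential weights whose rates form a Monge matrix, passage times stochastically dominate the eigenvalue sums of the complex Wishart matrix with matching variances.

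## 1. Introduction

Let $A$ be an $M\times N$ matrix of independent standard complex Gaussian variables, so that $A^*A$ belongs to the Laguerre Unitary Ensemble. Let $X$ be taken from $\mathrm{GUE}(N)$, with density proportional to $\exp(-\frac12\operatorname{Tr}X^2)$. For an $N\times N$ Hermitian matrix $Y$, write $S_k(Y)$ for the sum of its $k$ largest eigenvalues, and set $S=(S_1,\dots,S_N)$.

Put $[m]=\{1,\dots,m\}$ and give $[M]\times[N]$ the product order. For a non-negative array $w$, let $H_k(w)$ be the largest weight of a union of $k$ chains, and set $H=(H_1,\dots,H_N)$. Johansson's identity [Jo1], in the form given by Doumerc [Do], reads
$$H(|A|^2)\overset d=S(A^*A),\qquad\text{where }|A|^2=(|A_{ij}|^2).\tag{1}$$
Letting $M\to\infty$, Doumerc obtains
$$\Omega(B)\overset d=S(X).\tag{2}$$
Here $B$ is a standard Brownian motion in $\mathbb R^N$, and $\Omega_k(B)$ is the best weight of $k$ non-intersecting paths in the percolation defined by $B$ on $[0,1]$. The first coordinate of (2) goes back to [Ba] and [GTW].

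On the matrix side, [Do] also treats processes. When the entries of $A$ are complex Brownian motions, $(A^*A(t)-Mt\,\mathrm{Id})/\sqrt M$ converges to $X(t^2)$, where $X(\cdot)$ is Hermitian Brownian motion. The same substitution can be made on the left of (1). The limit is then $\Omega(W(\cdot,t^2))$, where $W=(W_1,\dots,W_N)$ consists of independent Brownian sheets on $[0,1]\times\mathbb R_+$. We thus get two processes,
$$L(t)=\Omega(W(\cdot,t))\qquad\text{and}\qquad\Lambda(t)=S(X(t)),\tag{3}$$
which have the same law at each fixed time. What remains of (2) when several times are observed?

This is not the situation of the known process identity [OY, OC, BJ],
$$\big(\Omega(B(t\,\cdot))\big)_{t\ge0}\overset d=(\Lambda(t))_{t\ge0}.\tag{4}$$
In (4), new noise is appended at the end of the environment. In (3) it is spread over the whole environment. Up to a deterministic change of time and scale, $L$ is the dynamical Brownian last-passage percolation of [GH].

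We show that equality fails for $N\ge2$ and that an inequality takes its place. Its simplest instance is
$$\mathbb P\big(L_1(t_1)\le x_1,\dots,L_1(t_n)\le x_n\big)\ \ge\ \mathbb P\big(\Lambda_1(t_1)\le x_1,\dots,\Lambda_1(t_n)\le x_n\big),$$
for all $N$, all times and all levels. The reason is that, at the discrete level, the passage times are a rearrangement of the eigenvalue sums, obtained by passing from a space of polynomials to its leading monomials. This observation also turns (1) into a stochastic inequality when the inverse variances of the entries form a Monge matrix.

Section 2 contains the statements. Section 3 draws consequences for the largest passage time and for increasing subsequences. The results of Section 2 are proved in Section 4.

## 2. The comparison theorems

We first recall the functional of [Do]. For $f\in\mathcal C([0,1],\mathbb R^N)$ and $1\le k\le N$,
$$\Omega_k(f)=\sup\sum_{p=1}^k\sum_{j=1}^N\big(f_j(s^p_{j-p+1})-f_j(s^p_{j-p})\big).$$
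The supremum is over the families such that $s^{p+1}_i\le s^p_i\le s^p_{i+1}$, with $s^p_i=0$ for $i\le0$ and $s_i^p=1$ for $i>N-k$. The following routine statement explains where $L$ comes from.

**Proposition 2.1.** *Fix $N$, and let the entries of $A(t)$ be independent complex Brownian motions with $\mathbb E|A_{ij}(t)|^2=t$. As $M\to\infty$,*
$$\Big(\frac{H_k(|A(t)|^2)-kMt}{\sqrt M}\Big)_{k\le N,\ t\ge0}\longrightarrow\big(L(t^2)\big)_{t\ge0}$$
*in the sense of finite-dimensional distributions.*

Monotonicity of a function of several variables always refers to the coordinatewise order.

**Definition 2.2.** Let $(\xi_t)$ and $(\eta_t)$ be families of random vectors with the same dimension and index set. We write $\xi\succeq\eta$ if $\xi_t\overset d=\eta_t$ for each $t$ and if
$$\mathbb E\prod_{\alpha=1}^nf_\alpha(\xi_{t_\alpha})\ \ge\ \mathbb E\prod_{\alpha=1}^nf_\alpha(\eta_{t_\alpha}),\tag{5}$$
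$$\mathbb E\,\varphi\Big(\sum_{\alpha=1}^nf_\alpha(\xi_{t_\alpha})\Big)\ \ge\ \mathbb E\,\varphi\Big(\sum_{\alpha=1}^nf_\alpha(\eta_{t_\alpha})\Big).\tag{6}$$
These are required for all $t_1,\dots,t_n$, all convex $\varphi:\mathbb R\to\mathbb R$, and all bounded continuous non-negative $f_1,\dots,f_n$ that are either all non-decreasing or all non-increasing.

For real variables, (5) is the usual concordance order. The relation $\succeq$ is preserved by mixtures, by convergence of finite-dimensional distributions, and by applying the same non-decreasing continuous map to $\xi_t$ and $\eta_t$.

**Theorem 2.3.** *For every $N\ge1$, the processes in (3) satisfy $L\succeq\Lambda$. If $N\ge2$, the processes $L_1$ and $\Lambda_1$ do not have the same law.*

This is the limit of a discrete statement. A *block* is a set $R=I\times J$, where $I\subset[M]$ and $J\subset[N]$ are arbitrary subsets, not necessarily intervals. We write $H(w;R)$ for the vector $H$ computed from the entries of $w$ in $R$, kept in their original order.

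**Theorem 2.4.** *Let the entries of $w$ be i.i.d. exponential, or i.i.d. geometric on $\{0,1,\dots\}$. Let $I_1\subset\dots\subset I_n$ and $J_1\supset\dots\supset J_n$. Set $R_\alpha=I_\alpha\times J_\alpha$ and $R^0_\alpha=[\,|I_\alpha|\,]\times[\,|J_\alpha|\,]$. Then*
$$\big(H(w;R_\alpha)\big)_{\alpha\le n}\ \succeq\ \big(H(w;R^0_\alpha)\big)_{\alpha\le n}.$$

Thus, among all ways of inserting rows and deleting columns, working at the ends produces the least dependence.

We now return to a single time and let the variances depend on the entry. A matrix $c$ is *Monge* if
$$c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}\qquad\text{whenever }i<i'\text{ and }j<j'.$$
We write $\xi\le_{st}\eta$ if $\mathbb Ef(\xi)\le\mathbb Ef(\eta)$ for every bounded continuous non-decreasing $f$.

**Theorem 2.5.** *Let $c$ be an $M\times N$ matrix with positive entries. Let $A$ have independent centred circular complex Gaussian entries with $\mathbb E|A_{ij}|^2=1/c_{ij}$, so that $w=|A|^2$ has exponential entries of rates $c_{ij}$. Let $w'$ be obtained from $w$ by any fixed permutations of its rows and of its columns.*

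*(a) If $c$ is Monge, then $S(A^*A)\le_{st}H(w)$ and $H(w')\le_{st}H(w)$.*

*(b) If $-c$ is Monge, then $H(w)\le_{st}S(A^*A)$ and $H(w)\le_{st}H(w')$.*

**Remark 2.6.** The Monge condition is necessary if the first inequality of (a) is to hold for every submatrix. Take $M=N=2$ and consider the sets $\{H_1(|A|^2)\le1\}$ and $\{S_1(A^*A)\le1\}$ in $\mathbb C^4$. By (1), they have the same volume and give the same average to $\sum|A_{ij}|^2$. On the first set, the average of $|A_{ij}|^2$ is $1/5$ on the diagonal and $3/10$ off it. On the second it is therefore $1/4$, by symmetry. Expanding the Gaussian density at $0$ gives
$$\frac{\mathbb P(H_1(w)\le x)}{\mathbb P(S_1(A^*A)\le x)}=1+\frac{c_{11}+c_{22}-c_{12}-c_{21}}{20}\,x+O(x^2).$$
If $c$ is not Monge, this exceeds $1$ for small $x>0$.

We now relate these results to earlier work. Ganguly and Hammond [GH] identified $N^{-1/3}$ as the time scale on which the optimal path changes. They pointed out that the same scale governs the top eigenvector of GUE. Bhatia proved sub-Gaussian bounds on the time increments of the passage time [Bh1] and constructed subsequential scaling limits of the dynamics [Bh2]. We know of no earlier inequality between the laws of the two processes.

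When the sets in Theorem 2.4 are intervals, the two sides have the same law by Dauvergne's hidden invariance [Da]. Theorem 2.3 needs finely interleaved sets, to which that invariance does not apply.

Both parts of Theorem 2.5 apply exactly when $c_{ij}=\alpha_i+\beta_j$. One then recovers the identity of Borodin and Péché [BP] (see also [DW]) and the permutation invariance that goes back to Weber [We]. These solvable rates form a family of dimension $M+N-1$, whereas Monge matrices form a cone of full dimension $MN$. For $N=2$, the last inequality of (b) contains the stochastic optimality of Talwar's rule for two-machine flow shops [Ta, KN]. It extends that rule to any number of machines, provided the jobs can be ordered so that $-c$ is Monge.

## 3. Consequences for last-passage times

### 3.1 The largest passage time

**Corollary 3.1.** *For every $N\ge1$, the following hold.*

*(a) For all times $t_\alpha$ and levels $x_\alpha$,*
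$$\mathbb P\big(L_1(t_\alpha)\le x_\alpha\ \ \forall\alpha\le n\big)\ge\mathbb P\big(\Lambda_1(t_\alpha)\le x_\alpha\ \ \forall\alpha\le n\big).$$
*The same is true with "$\ge x_\alpha$" in both events.*

*(b) If $g$ is continuous on an interval $T\subset\mathbb R_+$, then*
$$\sup_T(L_1-g)\le_{st}\sup_T(\Lambda_1-g),\qquad\inf_T(\Lambda_1-g)\le_{st}\inf_T(L_1-g).$$

*(c) For all $s,t$ and all convex $\varphi$,*
$$\mathbb E\varphi\big(L_1(t)-L_1(s)\big)\le\mathbb E\varphi\big(\Lambda_1(t)-\Lambda_1(s)\big).$$
*In particular, $\operatorname{Cov}(L_1(s),L_1(t))\ge\operatorname{Cov}(\Lambda_1(s),\Lambda_1(t))$.*

*Proof.* For (a), approximate indicators of closed half-lines by continuous monotone functions in (5). Part (b) follows because both processes are continuous. For (c), use
$$\mathbb E(\xi-\eta-x)^+=\int\big(\mathbb P(\xi\ge y+x)-\mathbb P(\xi\ge y+x,\ \eta\ge y)\big)\,dy.$$
With (a), this settles the case $\varphi=(\cdot-x)^+$. The two increments have the same mean, so the general case follows. ∎

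Part (b) turns exact formulas for Dyson's motion into bounds for the percolation. Let $G$ be an $(N+1)\times N$ real standard Gaussian matrix, and let $\mathfrak m$ be the maximal height of $N$ non-intersecting standard Brownian bridges. Nguyen and Remenik [NR] proved that $4\mathfrak m^2\overset d=S_1(G^TG)$. The usual time change between bridge and motion, followed by scaling, gives $\mathfrak m^2\overset d=\sup_t(\Lambda_1(t)-t)$. Hence
$$4\sup_{t\ge0}\big(L_1(t)-t\big)\ \le_{st}\ S_1(G^TG).$$

Next, $e^{-r}W(\cdot,e^{2r})$ is the stationary Ornstein–Uhlenbeck environment of [GH], with correlation $e^{-|r-r'|}$. At the critical scale, set
$$\mathcal L_N(\tau)=N^{1/6}\big(e^{-r}L_1(e^{2r})-2\sqrt N\big),\qquad r=\tau N^{-1/3}.$$
Let $\mathcal A$ be the Airy$_2$ process.

**Corollary 3.2.** *If $\mathcal L_N\to\mathcal L$ in finite-dimensional distributions along a subsequence, then $\mathcal L\succeq\mathcal A$. Moreover, for every $\tau$,*
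$$\liminf_{N\to\infty}\operatorname{Cov}\big(\mathcal L_N(0),\mathcal L_N(\tau)\big)\ge\operatorname{Cov}\big(\mathcal A(0),\mathcal A(\tau)\big).$$

*Proof.* The same rescaling of $\Lambda_1$ converges to $\mathcal A$ in finite-dimensional distributions [Jo2, TW]. Its squares are uniformly integrable by the tail bounds of [LR]. Pass to the limit in Theorem 2.3 and in Corollary 3.1(c). ∎

The last covariance is equivalent to $\tau^{-2}$ as $\tau\to\infty$ [Wi].

**Remark 3.3.** In the stationary dynamics, let $\mathcal O(r)$ be the length shared by the optimal paths at times $0$ and $r$. Let $v(r)$ be a unit top eigenvector of $X(e^{2r})$. The Gaussian covariance formula (see [Ch]) is
$$\operatorname{Var}F_0-\operatorname{Cov}(F_0,F_r)=\int_0^re^{-s}\,\mathbb E\langle\nabla F_0,\nabla F_s\rangle\,ds.$$
It turns Corollary 3.1(c) into a comparison between paths and eigenvectors:
$$\int_0^re^{-s}\,\mathbb E\,\mathcal O(s)\,ds\ \le\ \int_0^re^{-s}\,\mathbb E|\langle v(0),v(s)\rangle|^2\,ds,$$
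with equality for $r=\infty$. Both sides are $r+o(r)$ as $r\to0$. So the comparison would be false if the stationary Dyson motion were slowed down by any constant factor.

### 3.2 Increasing subsequences

Theorem 2.3 uses only the insertion of rows. Deleting columns as well produces a different dynamics.

Fix $\theta>0$ and $K\ge1$. For a finite set $P$ in the plane, let $\ell(P)\in\mathbb R^K$ list the largest sizes of unions of $1,\dots,K$ chains of $P$. Let $\Xi(t)$ be the stationary process in which points appear uniformly in $[0,1]^2$ at rate $\theta$ and live for independent exponential times of mean one. Let $\mathcal N$ be a Poisson process of intensity $\theta$ in $\mathbb R_+^2$.

**Corollary 3.4.** *We have*
$$\big(\ell(\Xi(t))\big)_{t\in\mathbb R}\ \succeq\ \big(\ell(\mathcal N\cap[0,e^t]\times[0,e^{-t}])\big)_{t\in\mathbb R}.$$

The right-hand side is the solvable Plancherel dynamics of [BO].

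*Proof.* Fix $t_1<\dots<t_n$. For large $Q$, take $M=\lfloor Qe^{t_n}\rfloor$, $N=\lfloor Qe^{-t_1}\rfloor$, and geometric weights with $\mathbb P(w_{ij}>0)=\theta Q^{-2}$. Let $\sigma$ and $\pi$ be uniform permutations of $[M]$ and $[N]$, independent of each other and of $w$. Apply Theorem 2.4, conditionally on $(\sigma,\pi)$, to
$$I_\alpha=\{i:\sigma(i)\le Qe^{t_\alpha}\},\qquad J_\alpha=\{j:\pi(j)\le Qe^{-t_\alpha}\}.$$

With probability tending to one, all non-zero weights equal $1$ and lie in distinct rows and columns. The first $K$ coordinates on the right of Theorem 2.4 therefore converge to the right-hand side of the corollary.

For the left-hand side, mark each non-zero entry by
$$(x,y,u,v)=\big(i/M,\ j/N,\ \sigma(i)/Q,\ \pi(j)/Q\big).$$
The marks converge to a Poisson process of intensity $\theta$ on $[0,1]^2\times[0,e^{t_n}]\times[0,e^{-t_1}]$. The point $(x,y)$ is counted at time $t_\alpha$ exactly when $b\le t_\alpha\le b'$, where $b=\log u$ and $b'=-\log v$. The pairs $(b,b')$ have intensity $\theta e^{b-b'}db\,db'$, which for $b<b'$ is the intensity of the birth and death times in $\Xi$. Finally, $\ell$ is almost surely locally constant at the limiting configurations, so we may pass to the limit. ∎

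One case is left open. For finite $M$, one may ask whether $H(|A(t)|^2)\succeq S(A^*A(t))$. This would compare percolation through squared Bessel weights with the Laguerre process. We have proved only its limit as $M\to\infty$.

## 4. Proofs

### 4.1 From arrays to paths

Let $w$ be a non-negative $m\times N$ array with $m\ge N$. Define $f^w$ by $f^w_j(i/m)=w_{1j}+\dots+w_{ij}$ and linear interpolation. The argument of [Do] gives the deterministic estimate
$$|H_k(w)-\Omega_k(f^w)|\le2N^2\max w_{ij}.\tag{7}$$
Indeed, rounding an admissible family $(s^p_i)$ down to multiples of $1/m$ yields $k$ disjoint chains. It changes each of the $2kN$ terms by at most $\max w_{ij}$.

Conversely, by the standard uncrossing of paths, $H_k$ is attained by $k$ disjoint lattice paths, the $p$-th of which joins $(1,p)$ to $(m,N-k+p)$. Their jump positions, divided by $m$, form an admissible family. The corresponding sum misses at most one entry for each pair $(p,j)$.

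The map $\Omega_k$ is positively homogeneous and Lipschitz for the uniform norm. Adding $u\mapsto\kappa u$ to every component of $f$ increases $\Omega_k(f)$ by $k\kappa$.

*Proof of Proposition 2.1.* We have $\operatorname{Cov}(|A_{ij}(s)|^2,|A_{ij}(t)|^2)=\min(s,t)^2$. By Donsker's theorem,
$$M^{-1/2}\big(f_j^{|A(t)|^2}(u)-Mtu\big)\longrightarrow W_j(u,t^2)$$
in law for the uniform topology in $u$, jointly in $j$ and in finitely many $t$. The largest weight is $o(\sqrt M)$ in probability, so (7) gives the result. ∎

### 4.2 Leading monomials

Fix $d\ge0$. Let $\mathcal M_d$ be the set of $M\times N$ arrays of non-negative integers with sum $d$. Let $\mathcal P_d$ be the space of homogeneous complex polynomials of degree $d$ in variables $x_{ij}$. We identify $a\in\mathcal M_d$ with $x^a=\prod x_{ij}^{a_{ij}}$, and use the Hermitian product for which the $x^a/\sqrt{a!}$ are orthonormal. Unitary substitutions of the variables preserve this product.

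Partitions have at most $N$ parts. We set $\Sigma_k(\lambda)=\lambda_1+\dots+\lambda_k$ and order partitions by the vector $\Sigma(\lambda)=(\Sigma_k(\lambda))_{k\le N}$. The words *up-set* and *down-set* refer to this order.

Let $R=I\times J$ be a block, and let $\lambda=\operatorname{sh}(a;R)$ be the Robinson–Schensted–Knuth (RSK) shape of the restriction of $a$ to $R$. Greene's theorem [Gr] has two parts:

- $H(a;R)=\Sigma(\lambda)$;
- the largest total size of $h$ antichains of $R$, each cell $(i,j)$ being used at most $a_{ij}$ times, is $\sum_i\min(\lambda_i,h)$.

The group $GL(J)=GL(\mathbb C^J)$ acts on $\mathcal P_d$ by the same linear substitution in each row of $R$, the variables outside $R$ being fixed. Let $E(R,\lambda)$ be its isotypic component of highest weight $\lambda$. These components are mutually orthogonal. For a set $U$ of partitions, put
$$E(R,U)=\bigoplus_{\lambda\in U}E(R,\lambda),\qquad\mathcal M(R,U)=\{a\in\mathcal M_d:\operatorname{sh}(a;R)\in U\}.$$
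By the Cauchy decomposition, the polynomials in the variables of $R$ form the module $\bigoplus_\lambda V^I_\lambda\otimes V^J_\lambda$, where $V_\lambda$ denotes the irreducible module of highest weight $\lambda$. By RSK, the dimension of each summand is the number of arrays on $R$ of shape $\lambda$. Hence
$$\dim E(R,U)=|\mathcal M(R,U)|.\tag{8}$$

Call a total order on monomials *admissible* if it is compatible with multiplication and if the smallest monomial of every minor of $(x_{ij})$ is its antidiagonal term. The lexicographic order with $x_{11}>x_{12}>\dots>x_{21}>\cdots$ is an example.

For a subspace $V\subset\mathcal P_d$, let $\operatorname{in}^+V$ be the set of largest monomials of the non-zero elements of $V$, and $\operatorname{in}^-V$ the set of their smallest monomials. Gaussian elimination gives
$$|\operatorname{in}^\pm V|=\dim V,\qquad V\subset V'\ \Rightarrow\ \operatorname{in}^\pm V\subset\operatorname{in}^\pm V'.\tag{9}$$

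That RSK computes initial ideals was discovered by Sturmfels [St]. Bruns and Conca [BC1, BC2] extended this through Greene's theorem. The next lemma is a version of their results, and we include a short proof of the form we need.

**Lemma 4.1.** *For an admissible order, a block $R$, a down-set $D$ and an up-set $U$,*
$$\operatorname{in}^-E(R,D)=\mathcal M(R,D),\qquad\operatorname{in}^+E(R,U)=\mathcal M(R,U).$$

*Proof.* By (8) and (9), either inclusion implies equality.

Suppose first that $D=\{\nu:\Sigma_k(\nu)\le z\}$. Take $a\in\mathcal M(R,D)$, and put $\lambda=\operatorname{sh}(a;R)$ and $h=\lambda_k$. Choose $h$ optimal antichains as in Greene's theorem, and split what remains of $a$ on $R$ into singletons. This writes the restriction of $a$ to $R$ as a sum of indicators of antichains $C_1,\dots,C_r$, with
$$\sum_l\min(|C_l|,k)\le kh+\sum_i(\lambda_i-h)^+=\Sigma_k(\lambda)\le z.$$
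Each $C_l$ is the antidiagonal of a minor. Let $g$ be the product of these minors and of the part of $x^a$ outside $R$. The smallest monomial of $g$ is $x^a$.

Now keep the row sets of the minors fixed and let their column sets vary in $J$. The resulting products span a $GL(J)$-module containing $g$. A minor of size $p$ has degree at most $\min(p,k)$ in any $k$ columns. So every highest weight $\nu$ of this module satisfies $\Sigma_k(\nu)\le z$. Thus $g\in E(R,D)$ and $a\in\operatorname{in}^-E(R,D)$.

Suppose the first assertion holds for $D$ and $D'$. Then (9) gives
$$\operatorname{in}^-E(R,D\cap D')\subset\mathcal M(R,D\cap D'),\qquad\operatorname{in}^-E(R,D\cup D')\supset\mathcal M(R,D\cup D'),$$
so it holds for $D\cap D'$ and $D\cup D'$. Only finitely many partitions occur in degree $d$. Among them, every down-set is a union of intersections of sets of the form already treated. This proves the first assertion.

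Finally, let $D$ be the complement of $U$. If the largest monomial of some $f\in E(R,U)$ were the smallest monomial of some $g\in E(R,D)$, then $f$ and $g$ would share exactly one monomial. This contradicts $\langle f,g\rangle=0$. Hence $\operatorname{in}^+E(R,U)$ avoids $\mathcal M(R,D)$, and so it is contained in $\mathcal M(R,U)$. ∎

Unlike the sets $\mathcal M(R,\lambda)$, the spaces $E(R,\lambda)$ do not depend on how rows and columns are ordered. The next lemma uses this.

**Lemma 4.2.** *Let $R_\alpha$ and $R_\alpha^0$ be as in Theorem 2.4. There is an orthonormal basis $\mathcal B$ of $\mathcal P_d$ such that, for every $\alpha$, each $b\in\mathcal B$ lies in a single component $E(R_\alpha,\lambda^\alpha(b))$. If $b$ is uniform in $\mathcal B$ and $a$ is uniform in $\mathcal M_d$, then*
$$(\lambda^\alpha(b))_{\alpha\le n}\overset d=(\operatorname{sh}(a;R^0_\alpha))_{\alpha\le n}.$$

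*Proof.* Let $\alpha<\beta$ and $g\in GL(J_\beta)$. The action of $g$ on $R_\beta$ is the composition of two substitutions. The first, in the rows $I_\alpha$, is the action of $g\oplus\mathrm{Id}\in GL(J_\alpha)$ on $R_\alpha$. The second, in the rows $I_\beta\setminus I_\alpha$, involves no variable of $R_\alpha$. Both preserve $E(R_\alpha,\lambda)$, which is therefore the sum of its intersections with the $E(R_\beta,\mu)$. So the orthogonal projections onto all these spaces commute, and $\mathcal B$ exists.

One permutation of the rows and one of the columns carry every $R_\alpha$ to $R_\alpha^0$. We may thus assume $R_\alpha=R_\alpha^0$, and must prove that
$$\dim\bigcap_\alpha E(R_\alpha,\lambda^\alpha)=\Big|\bigcap_\alpha\mathcal M(R_\alpha,\lambda^\alpha)\Big|.\tag{10}$$
It suffices to do so after inserting further blocks, since their partitions can then be summed out. So assume that the sequence runs from $\emptyset\times[N]$ to $[M]\times\emptyset$, and that each step adds one row or deletes one column.

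The union $F$ of the blocks is a Ferrers shape. The variables outside $F$ affect both sides of (10) in the same way. We discard them and treat all degrees at once.

Call $(\lambda^\alpha)$ *allowed* if it starts and ends with the empty partition, gains a horizontal strip when a row is added, and loses one when a column is deleted. By [Kr, Theorems 7 and 8], the map $a\mapsto(\operatorname{sh}(a;R_\alpha))_\alpha$ is a bijection from arrays on $F$ to allowed sequences. The sum of $a$ is the total number of boxes gained.

For the left side of (10), take the intersection over $\beta\le\alpha$ inside the polynomials in the variables of $\bigcup_{\beta\le\alpha}R_\beta$. We claim that it is a single copy of $V^{J_\alpha}_{\lambda^\alpha}$ if the strip conditions hold so far and each $\lambda^\beta$ has at most $|J_\beta|$ parts, and that it is zero otherwise. This follows by induction on $\alpha$:

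- Adding a row tensors the module with $\operatorname{Sym}(\mathbb C^{J_\alpha})$. By Pieri's rule, this adds a horizontal strip in every possible way, once each. A strip of size $p$ adds $p$ to the degree.
- Deleting a column restricts the module to $GL(J_{\alpha+1})$. By the branching rule, this removes a horizontal strip in every possible way, once each.

For a complete allowed sequence the bounds on the number of parts are automatic, because exactly $|J_\beta|$ deletions follow step $\beta$. So the full intersection is a line for each allowed sequence and is zero otherwise. Its degree is the number of boxes gained. This proves (10). ∎

### 4.3 The inequalities in time

*Proof of Theorem 2.4.* Take geometric weights and condition on their sum $d$. Then $w$ is uniform in $\mathcal M_d$. Each marginal law is the same on both sides, since the weights are i.i.d. and the blocks have the same dimensions.

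Suppose that the $f_\alpha$ are non-decreasing. For $b\in\mathcal B$, $a\in\mathcal M_d$ and $C\subset\mathcal B$, put
$$u_\alpha(b)=f_\alpha\big(\Sigma(\lambda^\alpha(b))\big),\qquad v_\alpha(a)=f_\alpha\big(H(a;R_\alpha)\big),\qquad C^*=\operatorname{in}^+(\operatorname{span}C),$$
using the lexicographic order. By (9), the map $C\mapsto C^*$ preserves cardinality and inclusion. By Lemma 4.1,
$$\{u_\alpha>y\}^*=\{v_\alpha>y\}\qquad\text{for all }\alpha\text{ and }y.\tag{11}$$
By Lemma 4.2, the right-hand sides of (5) and (6) are averages over $\mathcal B$ of functions of the $u_\alpha$.

It follows from (11) that
$$\Big(\bigcap_\alpha\{u_\alpha>y_\alpha\}\Big)^*\subset\bigcap_\alpha\{v_\alpha>y_\alpha\}.$$
Taking cardinalities and integrating over $y\in\mathbb R_+^n$ gives $\sum_b\prod_\alpha u_\alpha(b)\le\sum_a\prod_\alpha v_\alpha(a)$. This is (5).

In the same way, $|C\cap\{u_\alpha>y\}|\le|C^*\cap\{v_\alpha>y\}|$ for every $C$. Integrating in $y$ gives $\sum_Cu_\alpha\le\sum_{C^*}v_\alpha$. Let $u=\sum u_\alpha$ and $v=\sum v_\alpha$, and choose $C=\{u>z\}$. Then
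$$\sum_{\mathcal B}(u-z)^+=\sum_C(u-z)\le\sum_{C^*}(v-z)\le\sum_{\mathcal M_d}(v-z)^+.$$
Since $u$ and $v$ have the same mean and $z$ is arbitrary, (6) follows.

For non-increasing $f_\alpha$, use $\operatorname{in}^-$ in place of $\operatorname{in}^+$. Averaging over $d$ proves the geometric case. Exponential variables are limits of rescaled geometric ones, and $H$ is continuous and homogeneous, so the exponential case follows. ∎

*Proof of Theorem 2.3.* By Brownian scaling and continuity, it suffices to consider positive integer times $t_1\le\dots\le t_n$. Take exponential weights of mean one, $M=Qt_n$, $J_\alpha=[N]$, and
$$I_\alpha=\{qt_n+i:\ 0\le q<Q,\ 1\le i\le t_\alpha\}.$$
The rows thus come in $Q$ groups of $t_n$, and $I_\alpha$ keeps the first $t_\alpha$ rows of each group.

Within one group and one column, the sums kept by $I_\alpha$ and by $I_\beta$ have covariance $\min(t_\alpha,t_\beta)$. Donsker's theorem and (7) give, as $Q\to\infty$,
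$$\Big(\frac{H_k(w;R_\alpha)-kQt_\alpha}{\sqrt Q}\Big)_{k,\alpha}\overset d\longrightarrow\big(\Omega_k(W(\cdot,t_\alpha))\big)_{k,\alpha}.$$
For $R^0_\alpha=[Qt_\alpha]\times[N]$, the corresponding limit is $(\Omega_k(B(t_\alpha\,\cdot)))_{k,\alpha}$. By (4), this has the law of $(\Lambda_k(t_\alpha))_{k,\alpha}$. Theorem 2.4 now yields $L\succeq\Lambda$.

Let $N\ge2$. If $F$ is a Lipschitz functional of a standard Gaussian element, and $\xi,\xi'$ are copies with correlation $\rho$, the Wiener chaos expansion gives
$$\operatorname{Cov}(F(\xi),F(\xi'))=\rho\,\|\mathbb E\nabla F\|^2+O(\rho^2).$$
We apply this with $\rho=t^{-1/2}$.

The gradient of the largest eigenvalue is the projection onto the top eigenvector, whose mean is $\mathrm{Id}/N$. The gradient of $\Omega_1$ is the indicator of the almost surely unique optimal path. Let $p_j(u)$ be the probability that this path is on line $j$ at position $u$. Then
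$$\lim_{t\to\infty}\operatorname{Cov}(\Lambda_1(1),\Lambda_1(t))=\frac1N,\qquad\lim_{t\to\infty}\operatorname{Cov}(L_1(1),L_1(t))=\sum_{j=1}^N\int_0^1p_j(u)^2\,du.$$
Since $\sum_jp_j=1$, the limits agree only if $p_j=1/N$ almost everywhere for all $j$.

If the optimal path stays on line $1$ up to $u=1$, then $B_1-B_2$ attains its maximum on $[0,1]$ at $1$. This has probability zero. Hence $p_1(u)\to0$ as $u\to1$, and the two limits differ. ∎

### 4.4 Unequal variances

*Proof of Theorem 2.5.* Here $R=[M]\times[N]$, and we drop it from the notation. For $\varepsilon>0$, let $a^\varepsilon$ be the array of independent geometric variables with law $\rho_\varepsilon(a)\propto e^{-\varepsilon c\cdot a}$, where $c\cdot a=\sum c_{ij}a_{ij}$. Then $\varepsilon a^\varepsilon\to w$ in law as $\varepsilon\to0$.

View $\rho_\varepsilon$ as an operator that is diagonal in the monomial basis. Let $\Pi_\lambda$ be the orthogonal projection onto $E(\lambda)\subset\mathcal P_{|\lambda|}$. Define a random partition $\kappa^\varepsilon$ by
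$$\mathbb P(\kappa^\varepsilon=\lambda)=\operatorname{Tr}(\rho_\varepsilon\Pi_\lambda).$$

*Step 1: the discrete inequalities.* Suppose that $c$ is Monge. Order monomials by increasing $-c\cdot a$, and break ties lexicographically. In every minor, the antidiagonal maximises $c\cdot a$, so this order is admissible. Moreover, $\rho_\varepsilon$ is non-decreasing along it.

Fix $d$, an up-set $U$, and a final segment $T$ of the ordered set $\mathcal M_d$. Let $\Pi$ be the orthogonal projection onto $E(U)$, and $P_T$ the orthogonal projection onto the span of $T$. The kernel of $P_T$ in $E(U)$ consists of the polynomials whose largest monomial lies outside $T$. By Lemma 4.1, $P_T\Pi$ therefore has rank $|\mathcal M(U)\cap T|$. Since $\Pi P_T\Pi$ is a positive contraction,
$$\operatorname{Tr}(P_T\Pi)\le|\mathcal M(U)\cap T|.\tag{12}$$

Write $a'$ for the permuted array, and let $\mathcal M'(U)=\{a:\operatorname{sh}(a')\in U\}$. The coordinates indexed by $\mathcal M(U)=\operatorname{in}^+E(U)$ are linearly independent on $E(U)$. That space is invariant under permutations of rows and columns, so the coordinates indexed by $\mathcal M'(U)$ are independent on it too. Hence
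$$|\mathcal M'(U)\cap T|\le\operatorname{rank}(P_T\Pi)=|\mathcal M(U)\cap T|.\tag{13}$$

On $\mathcal M_d$, the function $\rho_\varepsilon$ is a non-negative combination of indicators of final segments. Taking this combination in (12) and (13), and summing over $d$, we get
$$\Sigma(\kappa^\varepsilon)\le_{st}H(a^\varepsilon),\qquad H\big((a^\varepsilon)'\big)\le_{st}H(a^\varepsilon).\tag{14}$$

If $-c$ is Monge, order monomials by increasing $c\cdot a$, with the same rule for ties. This order is admissible, and $\rho_\varepsilon$ is non-increasing along it. The same argument, with initial segments, down-sets and $\operatorname{in}^-$, reverses both inequalities in (14).

*Step 2: the limit.* It remains to show that $\varepsilon\Sigma(\kappa^\varepsilon)\to S(A^*A)$ in law. We use two standard devices: the representation of a thermal state as a mixture of coherent states, and spectrum estimation by Young diagrams (see [KW]). Put
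$$Z_{ij}=A_{ij}\Big(\frac{c_{ij}}{e^{\varepsilon c_{ij}}-1}\Big)^{1/2},\qquad e_Z=\exp\Big(\sum_{i,j}Z_{ij}x_{ij}-\tfrac12\operatorname{Tr}Z^*Z\Big).$$
Note that $\sqrt\varepsilon Z\to A$.

The coordinate of $e_Z$ on $x^a/\sqrt{a!}$ is $e^{-\operatorname{Tr}Z^*Z/2}Z^a/\sqrt{a!}$. The phases of the $Z_{ij}$ are independent and uniform, so the covariance operator $\mathbb E[e_Ze_Z^*]$ is diagonal. A Poisson variable with an exponential parameter is geometric, so its diagonal is $\rho_\varepsilon$. Thus
$$\mathbb P(\kappa^\varepsilon=\lambda)=\mathbb E\|\Pi_\lambda e_Z\|^2.$$

Embed $\mathcal P_d$ isometrically in $(\mathbb C^M\otimes\mathbb C^N)^{\otimes d}$ as the symmetric tensors. The component of $e_Z$ of degree $d$ becomes $Z^{\otimes d}/\sqrt{d!}$. For $|\lambda|=d$, Schur–Weyl duality gives
$$\|\Pi_\lambda e_Z\|^2=e^{-\operatorname{Tr}Z^*Z}\,\frac{\dim\lambda}{d!}\,s_\lambda(Z^*Z),$$
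where $\dim\lambda$ counts standard tableaux and $s_\lambda$ is the Schur polynomial in the eigenvalues.

So, given $A$, we can construct $\kappa^\varepsilon$ as the RSK shape of a random word. Its length $d$ is Poisson with mean $\operatorname{Tr}Z^*Z$. Its letters are i.i.d., with probabilities $q_1\ge\dots\ge q_N$ proportional to the eigenvalues of $Z^*Z$.

Encode the word as a $d\times N$ array with a single $1$ in each row. By Kolmogorov's inequality, the associated path is within $O(\sqrt d)$ of $u\mapsto(udq_j)_j$ in probability, uniformly in $q$. The value of $\Omega_k$ on this linear path is $d(q_1+\dots+q_k)$. Indeed, $k$ distinct lines are occupied at almost every position, and the paths may stay on lines $1,\dots,k$. By (7),
$$\Sigma_k(\kappa^\varepsilon)=d(q_1+\dots+q_k)+O(\sqrt d)\qquad\text{in probability}.$$

As $\varepsilon\to0$, we have $\varepsilon d\to\operatorname{Tr}A^*A$ in probability, and $q$ converges to the normalised spectrum of $A^*A$. Hence $\varepsilon\Sigma(\kappa^\varepsilon)\to S(A^*A)$. Multiplying (14) by $\varepsilon$ and letting $\varepsilon\to0$ proves (a). The reversed inequalities give (b). ∎
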